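# LEARNING EXAMPLE WEIGHTS WITH A CONSTRAINT AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Example weights for imbalanced classification can be learned by minimizing the validation loss of the model that they produce. Liu, Cao and Fan (2022) do this while holding the training gradient fixed, and they claim monotone descent and a $1/T$ rate from bounded gradients and Hessians. However, their iteration can stall at weights that are not stationary. The valid guarantees in the literature either grow with a Lipschitz constant of the Hessian or cost order $\delta^{-1}\epsilon^{-3}$ steps for $\epsilon$-stationarity at radius $\delta$. In this work, we give a method for strongly convex training objectives that decreases the validation loss monotonically and certifies a Goldstein Frank–Wolfe gap of $\epsilon$ after $\tilde O(\delta^{-1}\epsilon^{-2})$ passes over the data. The number of examples and the regularity constant of the Hessian enter only through logarithms. We then prove that every randomized algorithm needs $\tilde\Omega(\delta^{-1}\epsilon^{-2})$ passes, even for a linear validation loss and condition number 3.

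## 1 INTRODUCTION

A classifier trained on imbalanced data tends to neglect the rare classes. A standard remedy attaches a weight to the loss of each training example. The weights may be fixed from class frequencies, or they may be learned so that the trained model does well on a small balanced validation set (Ren et al., 2018; Hu et al., 2019).

Learning the weights requires knowing how the trained model responds to them. Liu et al. (2022) obtain this response from a constraint on the training gradient, using a diagonal approximation of the Hessian. Their Theorems 1–3 state that the validation loss never increases and that its gradient falls to $O(1/T)$ in $T$ steps; the argument really concerns the squared norm. These statements are attractive because they involve no bound on how fast the Hessian varies. The rate is false as stated, however (Appendix A.1).

General theory supplies two substitutes. If the Hessian is Lipschitz, smooth bilevel methods take $O(\epsilon^{-2})$ steps, with a factor linear in that Lipschitz constant. If this factor is to be avoided, the objective can be treated as a Lipschitz function. One then seeks a small average of gradients within distance $\delta$, at a cost of order $\delta^{-1}\epsilon^{-3}$. Kornowski (2026) gave a matching lower bound for general Lipschitz functions.

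In this paper, we show that example weighting has the smaller complexity $\tilde\Theta(\delta^{-1}\epsilon^{-2})$, with stationarity measured on the simplex of weights. For fixed $\delta$, this is a $1/T$ rate for the squared stationarity measure, up to logarithms. The reason is that a change of weights acts only through a convex combination of example gradients. The hull of $N$ such gradients has Gaussian width $O(\sqrt{\log N})$, and it moves slowly with the model. A cutting-plane rule can therefore find descent, or certify stationarity, in $\tilde O(1/\epsilon)$ steps instead of $1/\epsilon^2$. The rule uses Steiner points, following Bubeck et al. (2020) and the convex method of Martínez-Rubio & Guzmán (2026).

Section 2 fixes the setting. Section 3 describes the method, and Section 4 states and compares the results. Section 5 discusses related work and Section 6 concludes. The formal theorems and all proofs are in the Appendix.

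## 2 PRELIMINARIES AND NOTATIONS

Let $f_1,\dots,f_N:\mathbb R^K\to\mathbb R$ be the example losses, with $N\ge2$, and let $r$ be a regularizer. These functions are $C^2$. The weights lie in the simplex $W=\{w\ge0:\sum_iw_i=1\}$. Unmarked norms are Euclidean or spectral. The trained model is

$$\theta^*(w)=\arg\min_\theta \mathcal L_{train}(\theta,w),\qquad \mathcal L_{train}(\theta,w)=\sum_{i=1}^Nw_if_i(\theta)+r(\theta),\tag{1}$$

and the weights should minimize

$$J(w)=\mathcal L_{val}(\theta^*(w)).\tag{2}$$

Write $F(\theta)=(\nabla f_1(\theta),\dots,\nabla f_N(\theta))$ and $H(\theta,w)=\nabla^2_\theta\mathcal L_{train}(\theta,w)$.

**Assumption 1.** For all $\theta$, all $i$ and all $w\in W$:

- $\|\nabla f_i(\theta)\|\le\sigma$ and $\|\nabla^2f_i(\theta)\|\le\beta$;
- $\rho^{-1}I\preceq H(\theta,w)\preceq\beta I$;
- $\nabla\mathcal L_{val}$ is $L$-Lipschitz and has norm at most $G$.

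We put $\Lambda=\sigma\rho G$ and $\kappa=\beta\rho$. We let $\Delta\ge J(w_0)-\min_WJ$, where $w_0$ is the initial weight vector. Throughout, $0<\epsilon\le\Lambda$ and $0<\delta\le1$.

**Learning with a constraint.** The constraint of Liu et al. (2022) is

$$F(\theta)w+\nabla r(\theta)=c.\tag{3}$$

For $c=0$ its solution is $\theta^*(w)$. The implicit function theorem shows that $J$ is $C^1$, with

$$\nabla J(w)=F(\theta^*(w))^Tv^*(w),\qquad v^*(w)=-H(\theta^*(w),w)^{-1}\nabla\mathcal L_{val}(\theta^*(w)).\tag{4}$$

Hence $\|v^*\|\le\rho G$ and $\|\nabla J\|_\infty\le\Lambda$. Since $\nabla_\theta\mathcal L_{train}(\theta^*(w'),w)=F(\theta^*(w'))(w-w')$, strong convexity also gives

$$\|\theta^*(w)-\theta^*(w')\|\le\sigma\rho\|w-w'\|_1.\tag{5}$$

**Measuring stationarity.** In general no choice of weights makes $\nabla_\theta\mathcal L_{val}$ small, so stationarity must be measured in $w$. We use the Frank–Wolfe gap of the Goldstein subdifferential (Goldstein, 1977; Liu et al., 2024), with an $\ell_1$ radius:

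$$\operatorname{gap}_\delta(w)=\min_{g\in\partial_\delta J(w)}\ \max_{p\in W}\ \langle g,w-p\rangle,\qquad \partial_\delta J(w)=\operatorname{conv}\{\nabla J(u):u\in W,\ \|u-w\|_1\le\delta\}.\tag{6}$$

Thus $\operatorname{gap}_\delta(w)\le\epsilon$ says that, for some average of nearby gradients, moving toward any other weighting gains at rate at most $\epsilon$. Radius zero gives the usual Frank–Wolfe gap, $\operatorname{gap}_0$.

## 3 NEW METHOD OF LEARNING THE WEIGHTS

Section 3.1 extracts accurate gradients from the constraint. Section 3.2 uses them to update the weights. Let $T$ be the least integer with $T\ge3$ and

$$T\ \ge\ 216\,(1+\kappa\delta)\,\frac{\Lambda}{\epsilon}\sqrt{\log N\,\log T}.\tag{7}$$

### 3.1 Solving the Constraint Twice

A *probe* at $u\in W$ returns a model $\theta$ and a vector $g$ such that

$$\beta\|\theta-\theta^*(u)\|\le\frac\sigma T,\qquad|\mathcal L_{val}(\theta)-J(u)|\le\frac{\delta\epsilon}{32},\qquad\|g-\nabla J(u)\|_\infty\le\frac\epsilon{16}.\tag{8}$$

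We implement it by perturbation, as in Domke (2010) and Kwon et al. (2023). First solve Eq. 3 at weights $u$ with $c=0$, obtaining $\theta$. Then solve it with $c=-b\nabla\mathcal L_{val}(\theta)$ for a small $b>0$, obtaining $\theta'$. Finally set

$$g=F(\theta)^T(\theta'-\theta)/b.\tag{9}$$

No Hessian is formed. Lemma 1 in Appendix A.2 specifies $b$ and the accuracy of the two solves.

### 3.2 Learning with Cuts and Implementation

The method works in rounds. In a round that starts at $w$, it keeps a polytope $Q_k$ of targets $p$ for which $p-w$ is a descent direction for every gradient seen in that round. If the polytope becomes empty, $w$ is stationary. Otherwise the method takes a short step using a central target. Centrality is judged in the image $F(\theta_k)Q_k$, because this image determines the effect on the model.

**Algorithm 1: Learning example weights with a constraint and cuts**

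*Input:* $w_0,\delta,\epsilon$. Set $w=w_0$ and $\alpha=\delta/(2T)$, and obtain $\theta$ from a probe at $w$. Repeat the following round.

1. Set $z_0=w$, $\theta_0=\theta$ and $Q_0=W$.
2. For $k=0,\dots,T-1$:
   - Set $F_k=F(\theta_k)$. Draw $T^2$ independent vectors $Z\sim\mathcal N(0,I_K)$. For each one, find a maximizer of $\langle Z,F_kp\rangle$ over $p\in Q_k$. Let $p_k$ be the average of these maximizers.
   - Set $z_{k+1}=z_k+\alpha(p_k-w)$.
   - Draw $u_k$ uniformly from the segment $[z_k,z_{k+1}]$. Probe $u_k$ to obtain $(\theta_{k+1},g_k)$.
   - Set $Q_{k+1}=\{p\in Q_k:\langle g_k,p-w\rangle\le-7\epsilon/8\}$. If this set is empty, **output** $(w,\theta)$ and stop.
3. Probe $z_T$ to obtain a model $\theta^+$. If $\mathcal L_{val}(\theta^+)\le\mathcal L_{val}(\theta)-3\delta\epsilon/16$, *accept* by setting $(w,\theta)\leftarrow(z_T,\theta^+)$.

## 4 RESULTS

### 4.1 Guarantees

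A *pass* evaluates all the losses and their gradients at one parameter vector. Suppose $\Delta\ge\delta\epsilon$.

**Descent.** Every accepted update lowers both $\mathcal L_{val}(\theta)$ and $J(w)$, and the output always satisfies $\operatorname{gap}_\delta(w)\le\epsilon$ (Theorem 1 in Appendix A.2).

**Rate.** The expected number of probes is

$$O\left(\frac{\Delta\Lambda}{\epsilon^2}\Big(\frac1\delta+\kappa\Big)\sqrt{\log N\,\log T}\right)\tag{10}$$

(Theorem 2 in Appendix A.3). This count is independent of $K$, of $L$, and of the modulus of continuity of the Hessian. Each probe costs $\sqrt\kappa$ passes times the logarithm of a solver precision. If the Hessian is Hölder continuous with any fixed exponent, then $L$ and the Hölder constant appear only inside this logarithm.

**Optimality.** Let $\lambda=\log(e\Lambda/(\delta\epsilon))$, and suppose $\delta\lesssim1/\lambda$, $\epsilon\lesssim\Lambda/\lambda^2$ and $\delta\epsilon\lesssim\Delta\le\Lambda$. Every randomized algorithm then needs $\Omega(\Delta\Lambda/(\delta\epsilon^2\lambda^2))$ passes, already for $\kappa=3$, $L=0$ and polynomially large $N$ (Theorem 3 in Appendix A.4). A positive radius is also unavoidable: reaching $\operatorname{gap}_0\le\epsilon$ can take $\exp(\Omega(\sqrt{\Lambda/\epsilon}))$ passes (Corollary 1).

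### 4.2 Comparison and Scope

When the Hessians are $L_H$-Lipschitz, Eq. 4 shows that $J$ has $\ell_1$ smoothness constant $\Lambda_1=O(\kappa\Lambda+L\sigma^2\rho^2+L_H\sigma\rho^2\Lambda)$. Let $\Lambda_2\le\sqrt N\Lambda$ bound the Euclidean norm of $\nabla J$.

Table 1: Number of gradient evaluations of $J$

| Approach | Criterion | Bound |
|---|---|---|
| Smooth theory (Lacoste-Julien, 2016; see also Roy et al., 2023) | $\operatorname{gap}_0$ | $O(\Delta\Lambda_1\epsilon^{-2})$ |
| Lipschitz theory (Zhang et al., 2020; Cutkosky et al., 2023) | Euclidean Goldstein | $O(\Delta\Lambda_2^2\delta^{-1}\epsilon^{-3})$ |
| Theorem 2 | $\operatorname{gap}_\delta$ | $\tilde O(\Delta\Lambda(\delta^{-1}+\kappa)\epsilon^{-2})$ |
| Theorem 3 | $\operatorname{gap}_\delta$ | $\tilde\Omega(\Delta\Lambda\delta^{-1}\epsilon^{-2})$ |

Relative to the first row, Eq. 10 replaces the terms in $L$ and $L_H$ by $\Lambda/\delta$. The first row remains preferable when those terms are small. Relative to the second row, Eq. 10 saves a power of $\epsilon$ and removes the polynomial dependence on $N$. That row is stated for unconstrained problems in the Euclidean norm, whereas our saving uses the simplex and the product form of Eq. 4. There is thus no conflict with its lower bound.

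Unlike Liu et al. (2022), we normalize the weights and assume strong convexity. Our results therefore do not cover end-to-end training of deep networks. We do not show that the dependence on $\kappa$ is optimal. The linear programs in Algorithm 1 require no further passes, but there are $T^2$ of them per step, and we make no claim about practical running time.

## 5 RELATED WORK

The closest studies fall into two groups, *learning example weights* and *optimization of Lipschitz functions*.

**Learning Example Weights.** Ren et al. (2018) and Hu et al. (2019) differentiate through one training step, and Liu et al. (2022) replace that step by Eq. 3. Das et al. (2026) show that a single inner step can fail in data mixing and analyze longer horizons. Roy et al. (2023) study Eq. 2 as optimization over a Pareto set and obtain $O(\epsilon^{-2})$ rounds under Lipschitz Hessians. For general smooth bilevel problems, Chen et al. (2026) give an $\tilde O(\bar\kappa^{7/2}\epsilon^{-2})$ upper bound together with lower bounds; their $\bar\kappa$ includes the Lipschitz constant of the Hessian. For linearly constrained lower levels, Kornowski et al. (2024) reach Goldstein stationarity in $\tilde O(N\delta^{-1}\epsilon^{-3})$ calls, or in $\tilde O(\delta^{-1}\epsilon^{-4})$ calls given exact dual variables.

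**Optimization of Lipschitz Functions.** Zhang et al. (2020) proved the $\delta^{-1}\epsilon^{-3}$ rate, and Kornowski (2026) gave a matching lower bound with exact gradients. Our short steps, with a gradient sampled on each segment, come from Cutkosky et al. (2023). Bubeck et al. (2020) bounded the movement of the Steiner points of nested convex sets by their loss of mean width. Bullins et al. (2026) showed that convex Euclidean-Lipschitz functions can be minimized faster on the $\ell_1$ ball. Martínez-Rubio & Guzmán (2026) and Loginov et al. (2026) give methods for that geometry based on sampled Steiner points. Those results concern convex objectives in a fixed geometry. Here the objective is nonconvex and the geometry $F(\theta)$ changes during the run, and Lemma 2 adapts the movement bound to this situation. Our lower bound follows the zero-chain method (Carmon et al., 2020). It requires a new chain that fits inside the simplex and can be realized by a well-conditioned training problem.

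## 6 CONCLUSION

We determined, up to logarithms and for bounded condition number, how many passes are needed to learn stationary example weights when the Hessian is bounded but may vary rapidly. The answer is $\Delta\Lambda\delta^{-1}\epsilon^{-2}$, and a monotone first-order method attains it. The optimal dependence on $\kappa$, and a cheaper substitute for the Steiner point, remain open.

## A APPENDIX

### A.1 An Example Where the Diagonal Method Stalls

Take $K=N=2$, write $\theta=(x,y)$, and set

$$f_1=x,\qquad f_2=-x,\qquad r=\tfrac12\theta^TH\theta,\qquad H=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\mathcal L_{val}=-\sin y.$$

At $\theta=0$ and $w=(\frac12,\frac12)$ we have $Fw=0$. We also have $F^TP\nabla\mathcal L_{val}=0$ for every diagonal matrix $P$. Hence every update in Algorithm 1 of Liu et al. (2022) leaves this point fixed. Yet $\|\nabla\mathcal L_{val}\|=1$ there, and Eq. 4 gives $\nabla J=(-\frac13,\frac13)$.

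The same happens without a regularizer if $\sqrt{1+\theta^TH\theta}$ is added to both losses, which keeps their gradients and Hessians bounded. This contradicts their Theorem 3. Its proof divides by an eigenvalue that is zero whenever $F$ has rank below $K$.

### A.2 Convergence Proof of the Method

Put $\nu=\epsilon/(80\Lambda)$. Let $\gamma\in(0,\sigma\rho]$ satisfy

$$\|H(\theta,u)-H(\theta^*(u),u)\|\le\nu/\rho\quad\text{whenever }u\in W\text{ and }\|\theta-\theta^*(u)\|\le\gamma.$$

Such a $\gamma$ exists by continuity and compactness, and the probe takes it as an input. If $H$ is Hölder continuous in $\theta$ with exponent $a$ and constant $L_H$, one may take $\gamma=\min\{\sigma\rho,(\nu/(\rho L_H))^{1/a}\}$.

**Lemma 1.** *Let $b=\gamma/(\rho G)$ and*

$$\xi=\min\{\nu G/L,\ \nu\gamma,\ \sigma/(\beta T),\ \delta\epsilon/(32G)\}.$$

*If both solves in Section 3.1 are accurate to distance $\xi$, then Eq. 8 holds. After the first probe, each probe takes $O(\sqrt\kappa\log(\kappa\sigma\rho/\xi))$ passes.*

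*Proof.* The first two inequalities of Eq. 8 follow from the choice of $\xi$.

Write $\theta^*=\theta^*(u)$, and let $\theta_c$ be the exact solution of Eq. 3 for $c=-b\nabla\mathcal L_{val}(\theta)$. Then $\theta_c-\theta^*=\bar H^{-1}c$, where $\bar H$ is the average Hessian on the segment between these points. In particular $\|\theta_c-\theta^*\|\le\rho bG=\gamma$, so $\|\bar H^{-1}-H(\theta^*,u)^{-1}\|\le\rho\nu$. Therefore

$$\|(\theta'-\theta)/b-v^*(u)\|\le\rho\nu G+\rho L\xi+2\xi/b.$$

Each column of $F(\theta)-F(\theta^*)$ has norm at most $\beta\xi$. Eq. 7 implies $1/T\le\nu$, so

$$\|g-\nabla J(u)\|_\infty\le\Lambda\Big(\nu+\frac{L\xi}G+\frac{2\xi}\gamma+\frac{\beta\xi}\sigma\Big)\le5\nu\Lambda=\frac\epsilon{16}.$$

Each solve minimizes $\mathcal L_{train}(\cdot,u)-\langle c,\cdot\rangle$, which has condition number at most $\kappa$. Accelerated gradient descent reduces the distance to the minimizer from $R\ge2\xi$ to $\xi$ in $O(\sqrt\kappa\log(\kappa R/\xi))$ steps (Nesterov, 2004). By Eq. 5, starting from the model of any earlier probe allows $R=4\sigma\rho$. □

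**Theorem 1.** *Under Assumption 1, all weights used by Algorithm 1 lie in $W$. Each acceptance decreases $\mathcal L_{val}(\theta)$ by at least $3\delta\epsilon/16$ and $J(w)$ by at least $\delta\epsilon/8$. If the algorithm stops, its output satisfies $\operatorname{gap}_\delta(w)\le\epsilon$.*

*Proof.* We have $z_k=(1-k\alpha)w+\alpha\sum_{j<k}p_j$ and $k\alpha\le\delta/2$. Hence all $z_k$ and $u_k$ lie in $W$, within $\ell_1$ distance $\delta$ of $w$.

The decrease of $\mathcal L_{val}$ is the acceptance test. By Eq. 8, the decrease of $J$ is at least $3\delta\epsilon/16-2\delta\epsilon/32=\delta\epsilon/8$.

Suppose $Q_{k+1}$ is empty. Then $\min_{p\in W}\max_{j\le k}\langle g_j,p-w\rangle>-7\epsilon/8$. By the minimax theorem, some convex combination $\bar g$ of the $g_j$ satisfies $\langle\bar g,w-p\rangle<7\epsilon/8$ for all $p\in W$. The same combination of the $\nabla J(u_j)$ belongs to $\partial_\delta J(w)$ and is within $\epsilon/16$ of $\bar g$ in $\ell_\infty$. Since $\|w-p\|_1\le2$, the gap is at most $\epsilon$. □

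### A.3 Convergence Rate of the Method

Let $Z\sim\mathcal N(0,I_K)$. For a nonempty compact convex set $C\subset\mathbb R^K$, let $h_C(Z)=\max_{x\in C}\langle Z,x\rangle$. Define its Gaussian width and Steiner point by

$$\operatorname{gw}(C)=\mathbb E\,h_C(Z)\ge0,\qquad\operatorname{st}(C)=\mathbb E\,\nabla h_C(Z)=\mathbb E[Z\,h_C(Z)].$$

The last equality is Gaussian integration by parts. Almost surely $\nabla h_C(Z)$ is the unique maximizer, so $\operatorname{st}(C)\in C$. For a matrix $F$, let $|F|$ be its largest column norm.

**Lemma 2.** *Let $1\le n\le T$, and let $W\supseteq Q_0\supseteq\dots\supseteq Q_n$ be nonempty compact convex sets. Suppose $F_0,\dots,F_{n-1}$ satisfy $|F_k|\le\sigma$ and $|F_k-F_{k-1}|\le\omega$. Then*

$$\sum_{k<n}\|\operatorname{st}(F_kQ_k)-\operatorname{st}(F_kQ_{k+1})\|\le(1+2\sqrt{\log T})\sqrt{2\log N}\,(\sigma+T\omega)+2\sigma.$$

*Proof.* Fix $k$ and let $\phi=h_{F_kQ_k}-h_{F_kQ_{k+1}}$. This function is nonnegative and $2\sigma$-Lipschitz. The Gaussian Poincaré inequality, $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$, gives $(\mathbb E\phi^2)^{1/2}\le\mathbb E\phi+2\sigma$.

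Let $v$ be a unit vector and $a=2\sqrt{\log T}$. Shifting the Gaussian density gives $\mathbb E(\langle v,Z\rangle-a)_+^2\le e^{-a^2/2}=T^{-2}$. By Cauchy–Schwarz,

$$\mathbb E[\langle v,Z\rangle\phi]\le a\,\mathbb E\phi+T^{-1}(\mathbb E\phi+2\sigma).$$

Maximizing over $v$ yields

$$\|\operatorname{st}(F_kQ_k)-\operatorname{st}(F_kQ_{k+1})\|\le(1+a)\big(\operatorname{gw}(F_kQ_k)-\operatorname{gw}(F_kQ_{k+1})\big)+2\sigma/T.\tag{11}$$

For $Q\subseteq W$, the value $h_{FQ}(Z)$ is at most a maximum of $N$ centered Gaussians with variances at most $|F|^2$. Hence $\operatorname{gw}(FQ)\le\sqrt{2\log N}\,|F|$. Subadditivity of the maximum also gives $\operatorname{gw}(F'Q)-\operatorname{gw}(FQ)\le\operatorname{gw}((F'-F)Q)$. The width differences in Eq. 11 therefore sum to at most

$$\operatorname{gw}(F_0Q_0)+\sum_{k=1}^{n-1}\big(\operatorname{gw}(F_kQ_k)-\operatorname{gw}(F_{k-1}Q_k)\big)\le\sqrt{2\log N}\,(\sigma+T\omega).\qquad\square$$

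**Theorem 2.** *Under Assumption 1, Algorithm 1 stops almost surely. Its expected number of probes is at most*

$$1+2(T+1)\Big(1+\frac{8\Delta}{\delta\epsilon}\Big).$$

*For $\Delta\ge\delta\epsilon$, this has the order given in Eq. 10.*

*Proof.* Condition on everything before a given round. We show that the round stops or accepts with probability at least $1/2$.

Put $u_{-1}=w$ and $\omega=2\sigma(1+\kappa\delta)/T$. We have $\|u_k-u_{k-1}\|_1\le4\alpha=2\delta/T$, and $\theta_k$ comes from a probe at $u_{k-1}$. Eqs. 5 and 8 then give

$$|F(\theta^*(u_k))-F_k|\le\omega,\qquad|F_{k+1}-F_k|\le\omega.\tag{12}$$

If step $k$ is executed, define

$$X_k=\big(\langle\nabla J(u_k),p_k-w\rangle+3\epsilon/4\big)_+,$$

and otherwise let $X_k=0$. At most one step ends with an empty polytope, and for that step $X_k\le3\Lambda$.

At any other executed step, choose $q_k\in Q_{k+1}$ with $F_kq_k=\operatorname{st}(F_kQ_{k+1})$. The cut and Eq. 8 imply $\langle\nabla J(u_k),q_k-w\rangle\le-3\epsilon/4$. Thus $X_k\le|\langle\nabla J(u_k),p_k-q_k\rangle|$. By Eqs. 4 and 12,

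$$X_k\le\rho G\Big(\|F_kp_k-\operatorname{st}(F_kQ_k)\|+\|\operatorname{st}(F_kQ_k)-\operatorname{st}(F_kQ_{k+1})\|+2\omega\Big).$$

Given the history before step $k$, the vector $F_kp_k$ averages $T^2$ independent vectors with mean $\operatorname{st}(F_kQ_k)$ and norm at most $\sigma$. The first norm therefore has conditional expectation at most $\sigma/T$. Lemma 2 bounds the sum of the second norms on every sample path. Consequently,

$$\begin{aligned}\mathbb E\sum_kX_k&\le\Lambda\Big[6+4(1+\kappa\delta)+3(1+\kappa\delta)(1+2\sqrt{\log T})\sqrt{2\log N}\Big]\\&\le27\Lambda(1+\kappa\delta)\sqrt{\log N\log T}\ \le\ \epsilon T/8,\end{aligned}$$

where the last step is Eq. 7.

Let $\bar X_k$ be the conditional expectation of $X_k$ given everything up to and including the choice of $p_k$. These variables are nonnegative and have the same expected sum. By Markov's inequality, $\sum_k\bar X_k\le\epsilon T/4$ with probability at least $1/2$.

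Since $u_k$ is uniform on its segment, every executed step satisfies

$$J(z_{k+1})-J(z_k)=\alpha\int_0^1\langle\nabla J(z_k+s\alpha(p_k-w)),p_k-w\rangle\,ds\le\alpha(\bar X_k-3\epsilon/4).$$

On the event above, either the round stops or $J(z_T)-J(w)\le-\alpha\epsilon T/2=-\delta\epsilon/4$. In the second case, Eq. 8 shows that the acceptance test succeeds.

By Theorem 1, at most $1+8\Delta/(\delta\epsilon)$ rounds stop or accept. The expected number of rounds is at most twice this, and each round uses at most $T+1$ probes. □

### A.4 Optimality of the Convergence Rate

We allow two kinds of *query*. A query at $\theta$ returns the values and all derivatives of every $f_i$, of $r$ and of $\mathcal L_{val}$ at $\theta$. A query at $w\in W$ returns $\theta^*(w)$ exactly. Thus a pass costs one query, and an exact evaluation of $\nabla J$ costs two. Recall that $\lambda=\log(e\Lambda/(\delta\epsilon))$.

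**Theorem 3.** *There are absolute constants $c_1,c_2,C_1>0$ with the following property. Suppose*

$$\delta\le c_1/\lambda,\qquad\epsilon\le c_1\Lambda/\lambda^2,\qquad\delta\epsilon/c_1\le\Delta\le\Lambda,\qquad N\ge e^{C_1\lambda}.$$

*For every randomized algorithm making at most $c_2\Delta\Lambda/(\delta\epsilon^2\lambda^2)$ queries, there is an instance on which its output has $\operatorname{gap}_\delta>\epsilon$ with probability at least $3/4$.*

*The instance satisfies Assumption 1 with $\sigma=\beta=3/2$, $\rho=2$, $G=\Lambda/3$ and $L=0$. It has $\max_WJ-\min_WJ\le\Delta$, and its losses are $C^\infty$ with $e^{O(\lambda)}$-Lipschitz Hessians.*

For $N=\lceil e^{C_1\lambda}\rceil$, Theorem 2 and Lemma 1 match this number of passes up to a power of $\lambda$.

The proof first constructs a function that must be climbed one coordinate at a time. It then realizes the negative of this function as a validation loss and hides its coordinates among the examples. Below, $B(w)=\{x\ge0:\|x-w\|_1\le A\}$ and $w(S)=\sum_{i\in S}w_i$.

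**Lemma 3.** *Let $m$ be a positive multiple of 40, let $\eta=1/m$, and let $D\ge0$ be an integer. Suppose $A,\tau>0$ and*

$$\eta D\le1,\qquad A(1+D+\eta2^D)\le1/1400,\qquad(m+1)\tau\le\eta A.\tag{13}$$

*Put $d=2^D(m+2)-1$ and $T_0=2^Dm/40$. There are a function $Y:\mathbb R_+^d\to\mathbb R$ and integers $0=\ell_0<\dots<\ell_{T_0}<d$ such that:*

*(a) $0\le Y\le57\eta A2^D$, and $Y$ is 116-Lipschitz in $\ell_\infty$.*

*(b) If $w\in\mathbb R^d_+$ and $w_d\le2A$, there are a probability vector $q$ and a set $S$ with $w(S)\le1/2$ such that, for almost every $x\in B(w)$,*

$$\langle\nabla Y(x),q\rangle\ge\eta/2,\qquad\sum_{i\notin S}w_i\,\partial_iY(x)\le\eta/8.$$

*(c) For $1\le t\le T_0$, on the set where $x_i\le\tau$ for all $i>\ell_{t-1}$, the function $Y$ depends only on its first $\ell_t$ coordinates.*

*Proof.* A *piece* is a continuous piecewise linear function $V$ on a nonnegative orthant that is nondecreasing in each coordinate. It comes with a bound $0\le V\le R_V$, a scale $A_V\ge A$, and an *exit* $z_V$. The exit is a nondecreasing function that is 1-Lipschitz in $\ell_1$. We use two basic pieces.

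The *ramp* of scale $A'$ is $\eta\min\{x,3A'\}$ on $\mathbb R_+$. Its exit is $x$ and its bound is $3\eta A'$.

The *block* $U$ has $m$ coordinates, scale $A$ and bound $5\eta A$. It is defined by

$$z_U(x)=\sum_{i=1}^m\min\{x_i,20\eta A\},\qquad\Gamma(x)=\min_{1\le k\le m}\ \max_{k\le i\le m}\big(x_i+(2k-i)\tau\big),$$

$$U(x)=\min\big\{\Gamma(x),\ \eta A+\eta\min\{z_U(x),4A\}\big\}.$$

Write $[u]=\min\{\max\{u,0\},1\}$. Two pieces on disjoint variables are joined by

$$(V\triangleright V')(x,x')=\max\{V(x),R_V[u-3]\}+\min\{V'(x'),R_{V'}[u-6]\}+8\eta A_V\Big[\frac{u-1}8\Big],\tag{14}$$

where $u=z_V(x)/A_V$. The join has the exit and scale of $V'$, and its bound is $R_V+R_{V'}+8\eta A_V$. The coordinates of $V$ are listed first.

Let $P_j$ be the ramp of scale $A_j=A(1+\eta2^j)$. Using fresh variables for each copy, define

$$Y_0=U\triangleright P_0,\qquad Y_j=(Y_{j-1}\triangleright Y_{j-1})\triangleright P_j,\qquad Y=Y_D.$$

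Then $Y$ has $d$ coordinates and $2^D$ blocks. Every piece other than a block has its last coordinate as its exit.

*Part (a).* The bounds $R_j$ of $Y_j$ satisfy $R_0\le19\eta A$ and $R_j\le2R_{j-1}+19\eta A_j$. Hence

$$R_j\le19\eta A2^j(2+\eta j)\le57\eta A2^j,$$

and so $R_j/A_{j-1}\le114$ for $j\ge1$.

In Eq. 14, the first term is constant for $u\ge4$ and the second vanishes for $u\le6$. Therefore the $\ell_\infty$ Lipschitz constants obey

$$\operatorname{Lip}(V\triangleright V')\le\max\Big\{\operatorname{Lip}V,\ \operatorname{Lip}V',\ \frac{\max\{R_V,R_{V'}\}}{A_V}\operatorname{Lip}z_V\Big\}+\eta\operatorname{Lip}z_V.$$

Since $\operatorname{Lip}U\le1$ and $\operatorname{Lip}z_U\le m$, we get $\operatorname{Lip}Y_0\le7$. Next, $\operatorname{Lip}Y_j\le\max\{\operatorname{Lip}Y_{j-1},114\}+2\eta$. With $\eta D\le1$, this proves (a).

*Part (b), the direction $q$.* We claim the following for every piece $V$ in the construction. If $z_V(w)\le2A_V$, then some probability vector $q$ has $\langle\nabla V,q\rangle\ge\eta/2$ almost everywhere on $B(w)$.

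For a ramp this is immediate. For a block take $q$ uniform, so that $\langle\nabla\Gamma,q\rangle=\eta$. Wherever $z_U\le9A$, at most $9m/20$ coordinates are clipped, and so $\langle\nabla z_U,q\rangle\ge1/2$. Since $z_U\le3A$ on $B(w)$, the claim follows for $U$.

For a join, put $u_0=z_V(w)/A_V$, so that $|u-u_0|\le1$ on $B(w)$. All three terms in Eq. 14 are nondecreasing, so it is enough to treat one of them.

- If $u_0\le2$, the first term equals $V$ on $B(w)$. Use the claim for $V$.
- If $2<u_0<8$, the third term has gradient $\eta\nabla z_V$. Put $q$ on the exit coordinate of $V$, or take it uniform on $V$ if $V$ is a block.
- If $u_0\ge8$, the second term equals $V'$ on $B(w)$. Use the claim for $V'$.

This proves the claim. It applies to $Y$ because $w_d\le2A\le2A_D$.

*Part (b), the set $S$.* Say that a piece has type $(M,E)$ if, for every $w$, some set $S$ satisfies $w(S)\le M$ and $\sum_{i\notin S}w_i\partial_iV\le E$ almost everywhere on $B(w)$.

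A ramp of scale $A'$ has type $(4A',0)$: put its coordinate in $S$ exactly when $w\le4A'$.

For a block, almost every $x\in B(w)$ satisfies

$$\langle w,\nabla z_U(x)\rangle=\sum_{i:\,x_i<20\eta A}w_i\le21A.\tag{15}$$

Almost everywhere, $\nabla U$ is $0$, or $\eta\nabla z_U$, or a basis vector $e_i$ coming from an active pair $(k,i)$ of $\Gamma$. In the last case, every $j\ge i$ has $x_j\le U(x)+m\tau\le6\eta A$. Thus $\sum_{j\ge i}w_j\le7A$. Taking $S$ to be the longest suffix of $w$-mass at most $7A$ shows that $U$ has type $(7A,21\eta A)$.

In a join, the second term vanishes on $B(w)$ if $u_0\le5$, and the first term is constant on $B(w)$ if $u_0>5$. Hence only one of $V,V'$, determined by $w$, can contribute its gradient there. The remaining contribution is a multiple of $\nabla z_V$. Its coefficient lies between $0$ and $\eta+\max\{R_V,R_{V'}\}/A_V$, and it is zero if $u_0>10$.

For $Y_0$ this coefficient is at most $7\eta$. By Eq. 15, $Y_0$ has type $(8A,168\eta A)$. In every later join the exit of $V$ is a coordinate, which we add to $S$ when $u_0\le10$. Types $(M,E)$ and $(M',E')$ then give type

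$$\big(\max\{M,M'\}+10A_V,\ \max\{E,E'\}\big).$$

So $Y$ has type $\big(20A(1+D+\eta2^D),\,168\eta A\big)$. Eq. 13 now gives (b).

*Part (c).* Let $\ell^+=\ell+1$, with one exception. If coordinate $\ell+1$ lies in a block but is not among its first $m/40$ coordinates, let $\ell^+$ be the coordinate just after that block. We claim that each constructed join depends only on its first $\ell^+$ coordinates on the set where $x_i\le\tau$ for all $i>\ell$.

Consider $Y_0$. If $\ell\ge m/40$, then $\ell^+=m+1$ and there is nothing to prove. Otherwise $z_U\le A/2+m\tau\le A$, so $Y_0=U$. For $i>\ell$, the sequence $x_i-i\tau$ is nonincreasing and the sequence $x_i+i\tau$ is nondecreasing. Both indices in $\Gamma$ may therefore be restricted to be at most $\ell+1$. Moreover $\Gamma\le x_{\ell+1}+(\ell+1)\tau\le\eta A$, so $U=\Gamma$. This proves the claim for $Y_0$.

Now consider a later join $V\triangleright V'$. If $\ell<\dim V$, the exit of $V$ is at most $\tau\le A_V$, so the join equals $V$. If $\ell\ge\dim V$, the join depends on $x'$ only through $V'$. Induction covers both cases, the case of a ramp being trivial.

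Finally, set $\ell_t=\ell_{t-1}^+$. This sequence visits the first $m/40$ coordinates of each of the $2^D$ blocks before it reaches $d$. Hence $\ell_{T_0}<d$. □

*Proof of Theorem 3.* Here $C$ denotes absolute constants that may change from line to line.

*Step 1: parameters.* Let $c_0\le1$ be the small absolute constant fixed in Step 3. Put

$$A=2\delta,\qquad n=\lceil10\lambda\rceil,\qquad s_j=2^{j-n}\ \ (0\le j\le n),\qquad\tau=2s_0,\qquad\mu=\frac{c_0G}{n+1}.$$

Thus $\mu=\Theta(\Lambda/\lambda)$. Let $m$ be the largest multiple of 40 strictly below $\mu/(8\epsilon)$, and put $\eta=1/m$. Let $D$ be the largest integer with

$$\eta A2^D\le\min\{1,\Delta/\mu\}/2800.$$

Take $c_1$ small. Then $m=\Theta(\mu/\epsilon)=\Omega(\lambda/c_1)$. The conditions $\delta\le c_1$ and $\delta\epsilon\le c_1\Delta$ give $D\ge0$. Also $2^D\le m/A\le e^\lambda$, so $D\le2\lambda$. It follows that $\eta D\le1$ and $A(1+D)\le6c_1$.

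Next, $s_0\le e^{-6\lambda}$, while $A/(m(m+1))\ge e^{-2\lambda}$ and $d\le2e^{2\lambda}$. Hence Eq. 13 holds and $ds_0\le\delta$. Let $Y$ be given by Lemma 3. Then

$$0\le Y\le\min\{1,\Delta/\mu\},\qquad T_0=\Omega\Big(\frac{\mu\min\{\mu,\Delta\}}{\delta\epsilon^2}\Big)=\Omega\Big(\frac{\Delta\Lambda}{\delta\epsilon^2\lambda^2}\Big).\tag{16}$$

*Step 2: decomposition into scales.* Extend $Y$ to $\mathbb R^d$ by $Y(x)=Y(x_+)$. Fix a smooth compactly supported function $\zeta$ with $\zeta(u)=u$ on $[-1,1]$. Let $\Xi\in\mathbb R^d$ have independent coordinates whose common density is the square of a fixed smooth function supported in $(0,1)$. This density has finite Fisher information.

Put $\pi_0(x)=x$, and for $1\le j\le n$ put $\pi_j(x)_i=x_i-s_j\zeta(x_i/s_j)$. Define

$$\tilde Y_j(x)=\mathbb E\,Y(\pi_j(x)+s_j\Xi)\quad(0\le j\le n),\qquad\tilde Y_{n+1}=0,\qquad\Psi_j=\tilde Y_j-\tilde Y_{j+1}.$$

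By Lemma 3(a), $|\tilde Y_j-Y|\le Cs_j$ and $\|\nabla\tilde Y_j\|_1\le C$ for $j\le n$.

To bound the Hessians, let $\mathcal S$ be the gradient of the log-density of $\Xi$. Its coordinates are independent and centered, with bounded variance. For Euclidean unit vectors $v,v'$, integration by parts gives

$$\big|v^T\nabla_x^2\,\mathbb EY(x+s\Xi)\,v'\big|=s^{-1}\big|\mathbb E[\langle\nabla Y(x+s\Xi),v\rangle\langle\mathcal S,v'\rangle]\big|\le C/s.$$

The map $\pi_j$ acts coordinatewise, with first derivatives bounded by $C$ and second derivatives bounded by $C/s_j$. So $\|\nabla^2\tilde Y_j\|\le C/s_j$. Using $0\le Y\le1=s_n$ for the last scale, we obtain

$$|\Psi_j|\le Cs_j,\qquad\|\nabla\Psi_j\|\le C,\qquad\|\nabla^2\Psi_j\|\le C/s_j,\qquad\sum_{j=0}^n\Psi_j=\tilde Y_0.\tag{17}$$

For $1\le t\le T_0$, consider the open set $O_t=\{x:|x_i|<s_0\text{ for all }i>\ell_{t-1}\}$. On $O_t$, every $\Psi_j$ depends only on the first $\ell_t$ coordinates. Indeed, for $\tilde Y_0$ this follows from Lemma 3(c), and for $j\ge1$ the map $\pi_j$ sends all coordinates beyond $\ell_{t-1}$ to zero.

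*Step 3: the training problem.* Let $\iota:\{1,\dots,d\}\to\{1,\dots,N\}$ be an injection, and write $x_\iota=(x_{\iota(i)})_{i\le d}$. Let $\chi$ be smooth, equal to 1 on $(-\infty,2]$ and to 0 on $[4,\infty)$. Put $a=(n+1)^{-1/2}$. For $\theta=(x,y)\in\mathbb R^N\times\mathbb R^{n+1}$, define

$$\psi_j(x)=c_0a\,\chi(\|x\|^2)\,\Psi_j(x_\iota),\qquad\zeta_j(u)=as_j\,\zeta\big(u/(as_j)\big),$$

$$h(x,y)=\sum_{j=0}^n\Big(\tfrac12\psi_j(x)^2-\zeta_j(y_j)\psi_j(x)\Big).$$

Since $s_j\le1$, the function $\psi_j$ obeys the three bounds of Eq. 17 multiplied by $c_0a$. Also $|\zeta_j|\le Cas_j$, $|\zeta_j'|\le C$ and $|\zeta_j''|\le C/(as_j)$. The blocks of $\nabla^2h$ are bounded as follows.

- The $xx$ block is $\sum_j\big(\nabla\psi_j\nabla\psi_j^T+(\psi_j-\zeta_j)\nabla^2\psi_j\big)$. Its norm is at most $Cc_0(n+1)a^2=Cc_0$.
- The $xy$ block has $n+1$ columns $-\zeta_j'\nabla\psi_j$. Its norm is at most $Cc_0a\sqrt{n+1}=Cc_0$.
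- The $yy$ block is diagonal, with entries $-\zeta_j''\psi_j$ of size at most $Cc_0$.

Similarly, $\|\nabla h\|\le Cc_0\sum_js_j\le Cc_0$. None of these constants $C$ depends on $c_0$. Fix $c_0$ so that $\|\nabla h\|\le1/2$, $\|\nabla^2h\|\le1/2$ and $|\psi_j|\le as_j$.

Now set

$$f_i(\theta)=-x_i+h(x,y),\qquad r(\theta)=\tfrac12\|\theta\|^2,\qquad\mathcal L_{val}(\theta)=-Ga\sum_{j=0}^ny_j.$$

Assumption 1 holds with the stated constants. Differentiating the smoothing density once more bounds the third derivative of $h$ by a polynomial in $d$, $n$ and $1/s_0$, which is $e^{O(\lambda)}$.

For $w\in W$, consider the point $x=w$, $y_j=\psi_j(w)$. There $\zeta_j(y_j)=y_j$ and $\zeta_j'(y_j)=1$, so $\nabla_xh=0$ and $\partial_{y_j}h=-y_j$. The training gradient vanishes, and hence

$$\theta^*(w)=(w,\psi(w)),\qquad J(w)=-\mu\,\tilde Y_0(w_\iota).$$

By Eq. 16, $\max_WJ-\min_WJ\le\Delta$.

*Step 4: nonstationarity.* Suppose $w\in W$ and $w_{\iota(d)}\le2A$. Apply Lemma 3(b) to $w_\iota$, and transfer $q$ and $S$ to $\{1,\dots,N\}$ through $\iota$. Let $w_S$ agree with $w$ on $S$ and vanish elsewhere. Put $p=w_S+(1-w(S))q\in W$.

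If $u\in W$ and $\|u-w\|_1\le\delta$, then $u_\iota+s_0\Xi$ has a density and lies in $B(w_\iota)$, because $ds_0\le\delta$. Therefore

$$\langle\nabla J(u),w-p\rangle\ge\mu\Big(\frac12\cdot\frac\eta2-\frac\eta8\Big)=\frac{\mu\eta}8>\epsilon.$$

The same $p$ works for every such $u$, so $\operatorname{gap}_\delta(w)>\epsilon$.

*Step 5: hiding the coordinates.* Choose $\iota$ uniformly at random and fix the algorithm's random seed. By Eq. 16, for small $c_2$ we may assume that it makes exactly $T_0$ queries.

Consider a simulated run. When answering query $t$, replace the arguments of every $\Psi_j$ beyond the first $\ell_t$ by zero, in the formulas for $h$ and for $(w,\psi(w))$. On transcripts that fit no instance, let the algorithm act in any fixed way.

Let $x^t$ be the $x$-part of query $t$, or the queried weight vector. Let $x^{T_0+1}$ be the output. In this run, $x^t$ depends only on $\iota(1),\dots,\iota(\ell_{t-1})$.

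Call $t$ *bad* if $\|x^t\|\le2$ and $|x^t_{\iota(i)}|\ge s_0$ for some $i>\ell_{t-1}$. A vector of norm at most 2 has at most $4/s_0^2$ coordinates that large. Conditionally on $\iota(1),\dots,\iota(\ell_{t-1})$, each later $\iota(i)$ is uniform among at least $N-d$ indices. Hence

$$\Pr(\text{some }t\le T_0+1\text{ is bad})\le\frac{4d(T_0+1)}{s_0^2(N-d)}\le\frac14$$

when $C_1$ is large enough.

Suppose no $t$ is bad. At query $t$, either $\|x^t\|>2$ and the cutoff vanishes nearby, or $x^t_\iota\in O_t$. In both cases the simulated functions $\psi_j$ agree with the true ones near $x^t$. By induction on $t$, the simulated run is the true run.

Since $\ell_{T_0}<d$, the output has $w_{\iota(d)}<s_0\le2A$. Step 4 shows that its gap exceeds $\epsilon$. Averaging over the seed gives a fixed $\iota$ for which the algorithm fails with probability at least $3/4$. □

**Corollary 1.** *Let $\epsilon/\Lambda$ be sufficiently small. Any algorithm that finds $\operatorname{gap}_0\le\epsilon$ with probability at least $1/2$, on all instances of all dimensions with the constants $\sigma,\beta,\rho,G,L$ of Theorem 3, needs $\exp(\Omega(\sqrt{\Lambda/\epsilon}))$ queries.*

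*Proof.* Take $\Delta=\Lambda$, and choose $\delta$ so that $\lambda=\sqrt{c_1\Lambda/\epsilon}$. The hypotheses of Theorem 3 hold when $\epsilon/\Lambda$ is small, and its bound becomes $\Omega(e^\lambda)$. Since $\operatorname{gap}_\delta\le\operatorname{gap}_0$, the claim follows. □
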